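# While-alive analysis of clustered survival endpoints when censoring depends on an unmeasured cluster effect

Claude

*Autonomous unpublished manuscript*

## Abstract

The while-alive loss rate measures recurrent and terminal events per unit of time alive. Its existing estimators for clustered data assume that measured covariates explain the dependence between censoring and outcomes. We allow an unmeasured cluster effect to change both distributions arbitrarily. Given this effect, cluster members are independent, identically distributed and independently censored. Under positivity, we show that one pass through a cluster reduces its data exactly to a binomial missing data problem. Suppose clusters have $m$ members and the within-cluster probability of being at risk is at least $\delta$. Two outcome distributions with the same covariate margin can then generate the same data if and only if their likelihood ratio and its reciprocal are at most $\coth^2(m\operatorname{artanh}\sqrt\delta)$. Without covariates, the censored and binomial problems have equal minimax risks for every functional of the outcome distribution. For $\delta\ge1/4$, bounded event burden and restricted mean survival bounded away from zero, the optimal error for the loss rate from $M$ clusters has order $M^{-1/2}+\{(1-\sqrt\delta)/(1+\sqrt\delta)\}^m$. Explicit nonnegative weights attain it. We also give rates under weaker positivity, a limit theorem for while-alive regression with growing clusters, and an identification bound for cluster-stratified Cox censoring with a known coefficient.

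## 1 Introduction

Many trials record recurrent events together with death. Because death stops the accumulation of events, the event burden is often divided by the time spent alive (Schmidli et al., 2023; Wei et al., 2023). Mao (2023) developed nonparametric inference for the resulting while-alive loss rate. Fang, Uno and Li (2025) introduced a regression model with time-varying coefficients and extended it to clustered data. Fang, Zhao and Li (2026) constructed doubly robust estimators for individually randomized and cluster randomized trials.

These methods treat censoring as independent of the outcome given measured variables. In a clustered study this is a strong requirement. The reason to allow for within-cluster correlation is that clinics differ in unrecorded ways, and the same differences may determine how well they retain patients. Neither a cluster-robust variance nor double robustness removes the resulting bias.

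Several lines of work bear on this difficulty. With independent individuals, unrestricted dependent censoring prevents identification (Tsiatis, 1975). Huang and Wolfe (2002) handled clustered informative censoring through a parametric frailty and proportional hazards. One can instead apply the Kaplan–Meier estimator within each cluster, but its finite-sample bias (Mauro, 1985; Stute, 1994) survives averaging over clusters. For treatment effects, Chernozhukov et al. (2013) obtained panel bounds that can shrink exponentially with panel length, and Davezies et al. (2021) and Lee and Weidner (2021) built bounds from polynomial approximations. Related polynomial methods determine or bound minimax rates in large discrete problems (Wu and Yang, 2019; Zeng et al., 2024). Those approximations involve a few unknown probabilities per unit. Under right censoring each cluster has two unknown distributions, and the target depends on the observed law through a product integral.

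In this paper, we show that this infinite-dimensional problem reduces exactly to one with a single unknown probability per cluster (Theorem 1). The reduction characterizes which outcome distributions can be confused (Theorem 2) and gives an equality of minimax risks at every sample size (Theorem 3). From it we obtain optimal rates for the while-alive loss rate (Theorem 4) and a regression estimator that fits no censoring model (Theorem 5). We first let censoring depend on the cluster alone, and then allow individual covariates as well (Theorem 6). Proofs are in the Appendix.

## 2 Motivating examples

The first example is a hypothetical trial that randomizes clinics, as the STRIDE study of fall injuries did (Bhasin et al., 2020). Nobody dies. In each arm, half of the clinics average one event per patient and half average three, so the true rate ratio is one. Every control clinic retains three quarters of its patients. In the intervention arm, low-burden clinics retain everyone and high-burden clinics retain half. Dropout is independent of events within each clinic, and overall retention is the same in both arms. Censoring weights that depend on treatment alone return the mean among completers, so the estimated rate ratio converges to $(5/3)/2=0.83$ for every cluster size.

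The second example shows that no method can remove such bias entirely. Clusters have two members, and their retention probabilities are $1/4$, $5/8$ and $1$ in the proportions $20:16:5$. Dropout precedes all events. In one population, each member of the first and third kinds of cluster has one event and the others have none. In another population the roles are reversed. Since
$$20(1/4)^k+5=16(5/8)^k\qquad(k=1,2),$$
the observed data have the same distribution. Yet the mean counts are $25/41$ and $16/41$. We now determine how large this ambiguity can be and how to reach that limit in estimation.

## 3 Methods

### 3.1 While-alive measure and censoring model

Fix a horizon $t$. Let $D>0$ be the time of death and put $T=D\wedge t$. With nonnegative weights, the event burden is
$$L=\sum_k w_kN_k(T)+w_D\,\mathbb I(D\le t),$$
where $N_k$ counts recurrences of type $k$ and $N_k(0)=0$. The *complete record* $X$ consists of $T$, the event history up to $T$, and baseline covariates $Z$. It takes values in a standard Borel space and has marginal distribution $F$. The while-alive loss rate is
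$$l(F)=E(L)/E(T).$$

Let $C\in[0,\infty]$ be the censoring time, $U=T\wedge C$ and $\Delta=\mathbb I(T\le C)$. We observe $U$, $\Delta$, $Z$ and the history up to $U$. Thus $X$ is observed when $\Delta=1$, which includes survivors followed to $t$.

There are $M$ independent and identically distributed clusters of size $m$. Each has an unobserved effect $B$ of arbitrary dimension. Write $G_B(u)=P(C\ge u\mid B)$ and $y_B(u)=P(U\ge u\mid B)$. We use the following conditions, with $\delta,\epsilon\in(0,1)$.

(i) Given $B$, the pairs $(X_j,C_j)$ in a cluster are independent and identically distributed, and $C_j$ is independent of $X_j$.

(ii) $G_B(t)>0$ almost surely.

(iii) $y_B(T)\ge\delta$ almost surely.

(iv) $G_B(t)\ge\epsilon$ almost surely.

Let $\mathcal A(\delta)$ be the class of models satisfying (i)–(iii), and $\mathcal B(\epsilon)$ the class satisfying (i) and (iv). Neither class restricts the association between a cluster's outcome distribution $F_B$ and its censoring distribution. Condition (iii) holds if, in every cluster, a member is alive and under observation at $t$ with probability at least $\delta$. Condition (iv) limits censoring only, and permits clusters in which nearly everyone dies.

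### 3.2 Reduction to binomial missingness

Visit the members of a cluster in index order, keeping two thresholds that start at $(\underline u,\overline u)=(-\infty,\infty)$. Give member $j$ the label
$$
I_j=\begin{cases}0,&U_j\le\underline u,\\ \Delta_j,&\underline u<U_j<\overline u,\\ 1,&U_j\ge\overline u.\end{cases}
$$
If $I_j=0$, replace $\underline u$ by $\max(\underline u,U_j)$. If $I_j=1$, replace $\overline u$ by $\min(\overline u,U_j)$. We call this procedure the *scan*. Let $Y=\sum_{j\le m}I_j$ and, when $Y\ge1$, let $J$ be the first member labelled one. That member is uncensored, so $X_J$ is observed.

**Theorem 1.** *Under (i) and (ii), the probability space can be extended to carry a complete record $X^*$, with time component $T^*$, and a variable $V\in[0,1]$ with the following properties.*

*(a) Given $B$, the record $X^*$ has distribution $F_B$. It equals $X_J$ whenever $Y\ge1$.*

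*(b) Given $(B,X^*,V)$, the labels are independent Bernoulli$(V)$ variables.*

*(c) $V\ge y_B(T^*)$ almost surely.*

*(d) $E(V^{-1}\mid B)=1/G_B(t)$ whenever $y_B(t)>0$.*

*The distribution of $(X^*,V)$ given $B$ does not depend on $m$.*

The proof is given in Appendix A.1. Although each label is computed from earlier members, the labels behave as independent response indicators with a latent response probability. A single response suffices to reveal an exact draw from the uncensored distribution.

To construct weights, take $b=(b_0,\ldots,b_m)$ with $b_0=1$ and put
$$Q_b(v)=\sum_{k=0}^m b_k\binom mk v^k(1-v)^{m-k}.$$
Every polynomial $Q$ of degree at most $m$ with $Q(0)=1$ has this form. Run the scan in each ordering of the cluster, and assign $1-b_Y$ to the first member labelled one and zero to the others. Let $\omega_j$ be the average assignment to member $j$. For every integrable $\psi$, Theorem 1 gives
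$$
E\sum_{j=1}^m\omega_j\psi(X_j)=E\{\psi(X)\}-E\{\psi(X^*)Q_b(V)\}.\tag{1}
$$
The bias is therefore controlled by one polynomial in one variable.

**Remark 1.** With $b_1=\cdots=b_m=0$, the weights are those of Efron's (1967) redistribution to the right, that is, the within-cluster Kaplan–Meier masses. For $\psi\ge0$, (1) shows that their downward bias equals $E\{\psi(X^*)(1-V)^m\}$. It is thus a completely monotone function of the sample size. For earlier results on this bias, see Mauro (1985) and Stute (1994).

**Remark 2.** The shrinking interval in the scan is adapted from the hook walk of Greene, Nijenhuis and Wilf, in the continuous form that Kerov (1993) related to the Markov moment problem; see also Romik (2004). What we need is that the labels are exchangeable jointly with the selected record. We prove this directly.

### 3.3 Identification and equivalence of minimax risks

Let $\mathsf T_m$ be the Chebyshev polynomial of the first kind, and define
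$$
\rho=\frac{1-\sqrt\delta}{1+\sqrt\delta},\qquad
e_m=\frac1{\mathsf T_m\!\left(\frac{1+\delta}{1-\delta}\right)}=\frac{2\rho^m}{1+\rho^{2m}},\qquad
\Gamma_m=\frac{1+e_m}{1-e_m}=\coth^2(m\operatorname{artanh}\sqrt\delta).
$$
The *Chebyshev weights* are the weights $\omega_j$ obtained from
$$
Q_b(v)=e_m\,\mathsf T_m\!\left(\frac{1+\delta-2v}{1-\delta}\right).\tag{2}
$$
Under (iii) we have $V\in[\delta,1]$, where $|Q_b|\le e_m$. By (1), these weights estimate the mean of every nonnegative integrable function of $X$ with relative bias at most $e_m$. The next theorem shows that this cannot be improved.

**Theorem 2.** *Let $F$ and $F'$ be distributions of the complete record. There are two models in $\mathcal A(\delta)$ with marginals $F$ and $F'$ and the same distribution of observed cluster data if and only if $F$ and $F'$ have the same covariate margin and*
$$
\Gamma_m^{-1}F(A)\le F'(A)\le\Gamma_mF(A)\quad\text{for every measurable }A.\tag{3}
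$$
*In particular, when $0<E(L)<\infty$, the loss rates of two such models differ by a factor of at most $\Gamma_m^2$. No smaller factor is valid throughout $\mathcal A(\delta)$.*

The proof is given in Appendix A.3. Theorem 2 ranges over all observed distributions, and the identified set at a particular one may be smaller. In the second example of Section 2, the ratio $25/16$ equals $\Gamma_2$ at $\delta=1/4$.

The reduction also loses nothing in finite samples, in the minimax sense. Define the *binomial experiment* as follows. Each of $M$ independent and identically distributed units has a latent pair $(X,V)$ with $X\sim F$ and $V\in[\delta,1]$, arbitrarily dependent. Given this pair, we observe $Y\sim\operatorname{Binomial}(m,V)$, and we observe $X$ only if $Y\ge1$.

**Theorem 3.** *Suppose there are no covariates, as in the analysis of one trial arm. Fix $M$, $m$, $\delta$ and a nonnegative loss function that depends on the model only through $F$. For every randomized procedure in either $\mathcal A(\delta)$ or the binomial experiment, there is a procedure in the other whose worst-case risk at each $F$ is no larger. In particular, the two minimax risks are equal.*

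The proof is also in Appendix A.3. The theorem covers survival curves, restricted means and both exposure-weighted and patient-weighted while-alive measures.

### 3.4 Minimax and asymptotic properties

Consider one arm without covariates. Assume $w_1>0$, and restrict each class to models with $L\le\bar L$ and $E(T)\ge t/4$, where $\bar L\ge w_1+w_D$ is fixed. Write
$$\mathcal R(\mathcal P)=\inf_{\hat l}\sup_{\mathcal P}\big[E\{\hat l-l(F)\}^2\big]^{1/2}.$$

**Theorem 4.** *Under these restrictions, the following hold for all $M\ge2$ and $m\ge1$. The positive constants depend only on $t$, $\bar L$ and the event weights, and in (c) also on $\epsilon$.*

*(a) If $\delta\ge1/4$, then*
$$\mathcal R\{\mathcal A(\delta)\}\asymp M^{-1/2}+\rho^m.$$
*The Chebyshev weights attain this rate. They have $|b_k|\le1$, so they are nonnegative and sum to at most two in each cluster.*

*(b) If $\delta\le1/4$, then $c\,e^{-C\kappa}\le\mathcal R\{\mathcal A(\delta)\}\le Ce^{-c\kappa}$, where*
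$$\kappa=\min\big\{m\sqrt\delta,\ \sqrt{m\delta\log M},\ \log M\big\}.$$

*(c) For every $\epsilon\in(0,1)$,*
$$\mathcal R\{\mathcal B(\epsilon)\}\asymp M^{-1/2}+\frac1{m\min(m,\log M)}.$$

The proof is given in Appendices A.4 and A.5. For fixed $\delta\ge1/4$, the rate $M^{-1/2}$ is attainable exactly when
$$m\ge\frac{\log M}{2\log(1/\rho)}-O(1).$$
If only censoring is controlled, it requires $m\gtrsim\sqrt M/\log M$. The terminal event causes this difference. Deaths can leave a cluster with so few survivors that none remains to stand in for one who drops out.

We next return to the regression model of Fang, Uno and Li (2025), $\eta\{l(s\mid Z)\}=\beta^\top\widetilde Z(s)$. Here $l(s\mid Z)$ is the conditional loss rate at horizon $s$, and $\widetilde Z(s)$ contains the products of the covariates with a fixed spline basis. Choose stacking times $0<t_1<\cdots<t_H\le t$. Let $L(t_h)$ be the burden at horizon $t_h$ and put
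$$
g_h(X;\beta)=\widetilde Z(t_h)\big[L(t_h)-\eta^{-1}\{\beta^\top\widetilde Z(t_h)\}(D\wedge t_h)\big].
$$
Compute the weights $\omega_{ij}(t_h)$ separately for each cluster $i$ and horizon $t_h$. The estimator $\hat\beta$ solves
$$
\sum_{i=1}^M\phi_i(\beta)=0,\qquad\phi_i(\beta)=\sum_{h=1}^H\sum_{j=1}^m\omega_{ij}(t_h)\,g_h(X_{ij};\beta).\tag{4}
$$
The cluster size and the model may vary with $M$, subject to one more condition.

(v) The distribution $F$ is fixed, $L$ and $Z$ are bounded, and $\eta$ is the logarithm or the identity. The function $\beta\mapsto\sum_hE\,g_h(X;\beta)$ has a zero $\beta^0$, where its derivative is $-\Omega$ with $\Omega$ positive definite.

**Theorem 5.** *Assume (i)–(iii) and (v). Suppose that $|b_k|\le1$ for all $k$, that $\sqrt M\sup_{[\delta,1]}|Q_b|\to0$, and that $\operatorname{var}\{\phi_i(\beta^0)\}\to\Sigma$. Then (4) has a unique solution with probability tending to one, and*
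$$\sqrt M(\hat\beta-\beta^0)\Rightarrow N(0,\Omega^{-1}\Sigma\Omega^{-1}).$$
*The matrices $-M^{-1}\sum_i\dot\phi_i(\hat\beta)$ and $M^{-1}\sum_i\phi_i(\hat\beta)\phi_i(\hat\beta)^\top$ are consistent for $\Omega$ and $\Sigma$.*

The proof is given in Appendix A.6. For $\delta\ge1/4$, the Chebyshev weights qualify whenever $\sqrt M\rho^m\to0$. Theorem 4(a) rules out uniform $\sqrt M$-consistency, even for a single rate, when $\sqrt M\rho^m\to\infty$. For any $\delta$ one may take $b_k=(-\gamma)^k$ with $\gamma=(1-\delta)/(1+\delta)$. Then $Q_b(v)=\{1-(1+\gamma)v\}^m$, and the requirement is $\sqrt M\gamma^m\to0$. The sandwich variance needs no correction for estimated censoring, because each weight uses only its own cluster.

## 4 Extension to covariate-dependent censoring

Condition (i) allows censoring to depend on cluster-level covariates, which can be included in $B$. To allow individual covariates, we give each cluster its own baseline hazard in a Cox model.

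(vi) Given $B$, the pairs $(X_j,C_j)$ are independent and identically distributed, and
$$P(C\ge u\mid X,B)=\exp\{-r(Z)\Lambda_B(u)\},\qquad r(Z)=\exp(\theta^\top Z).$$
The function $\Lambda_B$ is finite, continuous and nondecreasing, with $\Lambda_B(0)=0$. Moreover $y_B(t)\ge\delta$ almost surely, and $\sup r/\inf r\le R$ over the covariate space for an integer $R$.

The baseline $\Lambda_B$ may be arbitrarily associated with $F_B$. A common baseline gives the censoring hazard used by Fang, Uno and Li (2025).

**Theorem 6.** *Under (vi), there are weights $\omega_j$, vanishing for censored members and depending only on the observed cluster data and $(\theta,\delta,R)$, such that for every integrable $\psi$,*
$$
\Big|E\sum_{j=1}^m\omega_j\psi(X_j)-E\psi(X)\Big|\le\bar e_m\,E|\psi(X)|,\qquad\bar e_m=e_m\sum_{k=0}^{R-1}\Big(\frac m{\sqrt\delta}\Big)^k.
$$
*If $\bar e_m<1$, two such models with the same $\theta$ and the same observed distribution satisfy (3) with $(1+\bar e_m)/(1-\bar e_m)$ in place of $\Gamma_m$. The exponential rate $\rho^m$ cannot be improved.*

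The proof is given in Appendix A.7. The cluster-stratified partial likelihood for $\theta$ does not involve $\Lambda_B$ (Holt and Prentice, 1974). Theorem 6 nevertheless treats $\theta$ as known and concerns bias and identification only.

## 5 Practical considerations

The weights of Section 3.2 do not require enumerating all orderings. In a random ordering, the next member to move a threshold is uniform among those strictly between the current thresholds. At the end, $Y$ is the number of members with $U_j\ge\overline u$. A recursion over the $O(m^2)$ pairs of thresholds therefore computes the weights in $O(m^3)$ operations.

For example, suppose three members are, in time order, uncensored, censored and uncensored. Then
$$\omega_1=\tfrac13(1-b_3),\qquad\omega_2=0,\qquad\omega_3=\tfrac16(1-b_3)+\tfrac12(1-b_1).$$

When $m$ is fixed, the remaining bias can be included in a confidence interval. Use the Chebyshev weights, for any $\delta$, and assume $0<E(L^2)<\infty$. The ratio $\sum_{i,j}\omega_{ij}L_{ij}/\sum_{i,j}\omega_{ij}T_{ij}$ is asymptotically normal around a limit that, by (1), is within a factor $\Gamma_m$ of $l(F)$. It suffices to widen the usual cluster-level Wald interval by $\log\Gamma_m$ at each end on the logarithmic scale. The limiting ratio of its endpoints is $\Gamma_m^2$, which matches Theorem 2.

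Table 1 evaluates these quantities. The ambiguity is small even for modest clusters, while the Kaplan–Meier bias can still be substantial.

*Table 1. Worst-case relative bias over $\mathcal A(\delta)$ for the mean of a nonnegative outcome, and the sharp ambiguity factor for the loss rate. Entries are evaluated from the formulas.*

| $\delta$ | $m$ | Kaplan–Meier, $(1-\delta)^m$ | Chebyshev, $e_m$ | $\Gamma_m^2$ |
|---|---|---|---|---|
| 1/4 | 2 | 0.563 | 0.220 | 2.441 |
| 1/4 | 5 | 0.237 | 0.0082 | 1.033 |
| 1/4 | 10 | 0.056 | 0.000034 | 1.0001 |
| 1/2 | 2 | 0.250 | 0.059 | 1.266 |
| 1/2 | 5 | 0.031 | 0.00030 | 1.001 |

Identity (1) holds conditionally on $B$, which may include the cluster size. With unequal or informative sizes, each cluster can use the polynomial for its own size, and the bias bound holds with $m$ equal to the smallest size. Multiplying each contribution by its cluster size targets the individual-average estimand instead of the cluster-average one.

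## 6 Discussion

Clustering can make censoring informative, but it also supplies replication with which to correct for it. Under (i)–(iii), the correction is limited by exactly the constant that governs a binomial missing data problem. Continuous time, recurrent events and arbitrary cluster-specific censoring curves add nothing to the minimax risk in Theorem 3.

The results do not cover dropout driven by an individual's own unmeasured frailty. The bound $\delta$ is an assumption, and an analysis can report several values. For $\delta<1/4$, Theorems 2 and 3 remain exact, but Theorem 4(b) determines the rate only up to constants in the exponent. Our optimality statements concern worst-case risk and do not assert efficiency at a given distribution. Sampling theory for the weights of Section 4 with an estimated $\theta$ remains open.

# Appendix

## A.1 Proof of the reduction (Theorem 1)

Condition on $B$. Extend the cluster to an infinite independent and identically distributed sequence and run the scan on it. This leaves the first $m$ labels unchanged. Let $J$ now be the first index labelled one in the infinite sequence, and put $X^*=X_J$.

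**Part (a).** Before $J$, the upper threshold is infinite and the lower threshold is the largest observed time so far. Call member 1 the first *candidate*. If the $n$th candidate is censored at $c_n$, the next candidate is the next member with $U>c_n$. Then $J$ is the first uncensored candidate.

Let $E_n$ be the event that the first $n$ candidates are censored. On $E_n$, almost surely $F_B(T>c_n)>0$ and $c_n<t$, so (ii) ensures that the next candidate exists. Given $E_n$ and $c_1,\ldots,c_n$, its pair $(X,C)$ is conditioned only on $T>c_n$ and $C>c_n$. Its record and censoring time are therefore independent, and the record has distribution $F_B(\cdot\mid T>c_n)$.

The same statement holds for the $n$th candidate with $c_{n-1}$ in place of $c_n$, where $c_0=-\infty$. Conditioning further on $C=c_n<T$ shows that its complete record also has distribution $F_B(\cdot\mid T>c_n)$.

Let $X^{(n)}$ be the record of the $n$th candidate, or $X^*$ if the search ended earlier. We have shown that $X^{(n)}$ and $X^{(n+1)}$ have the same distribution on $E_n$, and they are equal off $E_n$. Hence every $X^{(n)}$ has distribution $F_B$. Each candidate has $C\ge t$ with conditional probability at least $G_B(t)$, so $P(E_n)\le\{1-G_B(t)\}^n\to0$. Thus $J<\infty$ almost surely and $X^*\sim F_B$.

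**Part (b).** The scan preserves $\underline u<\overline u$. Fix a state $(\underline u,\overline u)$, and call a member *low* or *high* according as it would receive label zero or one in this state.

After a low member $\alpha$ is visited, a member $\alpha'$ with $U_{\alpha'}\le U_\alpha$ receives label zero. If $U_{\alpha'}>U_\alpha$, it receives the label it would have received in the original state. Hence the order $(\alpha,\alpha')$ produces labels $(0,1)$ if and only if
$$\alpha\text{ is low},\qquad\alpha'\text{ is high},\qquad U_\alpha<U_{\alpha'}.$$
By the symmetric argument, the same three conditions are equivalent to the order $(\alpha',\alpha)$ producing labels $(1,0)$. Both orders end in the state $(\underline u\vee U_\alpha,\ \overline u\wedge U_{\alpha'})$.

Take a binary string $d$ of length $n$ with $d_j\ne d_{j+1}$, and let $d'$ be obtained by exchanging these two entries. Exchanging members $j$ and $j+1$ preserves probability and maps $\{(I_1,\ldots,I_n)=d\}$ bijectively onto $\{(I_1,\ldots,I_n)=d'\}$. It also preserves $X^*$, because the members labelled one keep their relative order. Consequently
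$$P\{X^*\in A,\ (I_1,\ldots,I_n)=d\}$$
is invariant under permutations of $d$, for every measurable $A$. The labels are thus exchangeable given $X^*$. De Finetti's theorem gives (b), with $V=\lim_n n^{-1}\sum_{j\le n}I_j$. The construction of $(X^*,V)$ does not involve $m$.

**Part (c).** After step $J$ we have $\overline u\le T^*$, so every later member with $U\ge T^*$ is labelled one. Since $J$ is a stopping time, the later members form an independent copy of the sequence. The strong law gives $V\ge y_B(T^*)$.

**Part (d).** A member with $U=t$ is uncensored and is always labelled one. Therefore
$$\sum_j\mathbb I(j\le J)\,\mathbb I(U_j=t)=\mathbb I(T^*=t).$$
The event $\{j\le J\}$ is independent of member $j$, so $y_B(t)E(J)=F_B(T=t)$. Finally, $y_B(t)=F_B(T=t)G_B(t)$, and $E(J)=E(1/V)$ by (b). ∎

## A.2 Two facts about polynomials

The first fact is the classical dual form of Chebyshev extrapolation. For $0<p<a\le1$, write $\xi(v)=(a+p-2v)/(a-p)$.

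**Lemma 1.** *For $n\ge1$ there is a finitely supported signed measure $\sigma$ on $[p,a]$ with $\int q\,d\sigma=q(0)$ for all polynomials $q$ of degree at most $n$, and with total variation*
$$\|\sigma\|=\mathsf T_n\{\xi(0)\}=\cosh\big(2n\operatorname{artanh}\sqrt{p/a}\big).$$

*Proof.* Let $p=v_0<\cdots<v_n=a$ satisfy $\mathsf T_n\{\xi(v_i)\}=(-1)^i$. Give $v_i$ the Lagrange weight $\prod_{j\ne i}v_j/(v_j-v_i)$. This reproduces $q(0)$, and the $i$th weight has sign $(-1)^i$. Taking $q=\mathsf T_n\circ\xi$ gives the total variation. ∎

**Lemma 2.** *Let $q(v)=\prod_{i=1}^n(1-v/v_i)$ with $v_i\in(0,1]$ and $1\le n\le m$, and write $q(v)(1-v)^{m-n}=Q_b(v)$. Then $b_k=0$ for $k>n$, and $|b_k|\le q(-n/m)$ for all $k$. If $n=m$, then also $|b_k|\le\{-q'(0)/m-1\}^k$ for $k\ge1$.*

*Proof.* Put $o_i=1/v_i-1\ge0$, so that $1-v/v_i=(1-v)-o_iv$. Then $b_k=(-1)^ks_k/\binom mk$, where $s_k$ is the $k$th elementary symmetric function of the $o_i$. For $1\le k\le n$,
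$$s_k(n/m)^k\le\prod_i(1+o_in/m)\le q(-n/m),\qquad\binom mk(n/m)^k\ge(n/k)^k\ge1.$$
This proves the first bound. The second is Maclaurin's inequality, since $\sum_io_i=-q'(0)-m$. ∎

The polynomial (2) has $m$ roots $v_i$ in $(\delta,1)$. Differentiating it gives
$$
\sum_i\frac1{v_i}=-Q_b'(0)=\frac m{\sqrt\delta}\tanh(2m\operatorname{artanh}\sqrt\delta)\le\frac m{\sqrt\delta}.\tag{5}
$$
Its coefficients therefore satisfy $|b_k|\le(\delta^{-1/2}-1)^k$, which is at most one when $\delta\ge1/4$.

## A.3 Proof of identification and equivalence (Theorems 2 and 3)

We first embed the binomial experiment in $\mathcal A(\delta)$. Given a distribution of $(X,V)$ with $V\in[\delta,1]$, take $B=(X,V)$. Give every member the record $X$, and independently set $C=\infty$ with probability $V$ and $C=0$ otherwise. Conditions (i)–(iii) hold because $y_B(T)=V$. The number $Y$ of uncensored members is binomial, and their positions are uniform given $Y$. Apart from those positions, the data consist of $Z$, $Y$ and, if $Y\ge1$, the record $X$.

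**Necessity in Theorem 2.** Covariates are always observed, so their margins agree. With the Chebyshev weights, the measure $\widetilde F(A)=E\sum_j\omega_j\mathbb I(X_j\in A)$ is determined by the observed distribution. By (1),
$$(1-e_m)F(A)\le\widetilde F(A)\le(1+e_m)F(A).$$
The same inequalities hold for $F'$, and (3) follows.

**Sufficiency in Theorem 2.** Let $f$ and $f'$ be the densities with respect to $\lambda=F+F'$. Condition (3) says that $|f-f'|\le e_m(f+f')$, so
$$h=\tfrac12\big(f+f'-|f-f'|/e_m\big)\ge0.$$
Take $\sigma$ from Lemma 1 with $(p,a,n)=(\delta,1,m)$. It has total mass one and total variation $1/e_m$. Let $\nu_x^+$ and $\nu_x^-$ be the positive and negative parts of $\{f(x)-f'(x)\}\sigma$. Their masses are $\{|f-f'|/e_m\pm(f-f')\}/2$. With $\mathsf d_1$ denoting the unit mass at $v=1$, define
$$\Pi_\pm(dx,dv)=\lambda(dx)\{\nu_x^\pm(dv)+h(x)\,\mathsf d_1(dv)\}.$$
These are probability measures with first marginals $F$ and $F'$, and $\Pi_+-\Pi_-=(F-F')\otimes\sigma$.

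For $k\ge1$, the polynomial $v^k(1-v)^{m-k}$ vanishes at zero, so its $\sigma$-integral is zero. The two embedded models therefore give the same probability to $\{X\in A,Y=k\}$. They also agree on $\{Z\in A,Y=0\}$, by subtraction from the common covariate margin. Their observed distributions are equal.

**The loss rate.** Applying (3) to $E(L)$ and $E(T)$ gives the factor $\Gamma_m^2$. For sharpness, let $x_1$ be a record with death at time $s<t$ and positive burden, and let $x_2$ be event-free survival past $t$. On these two records set $F(x_1)=F'(x_2)=1/(1+\Gamma_m)$. Then (3) holds, and
$$\frac{l(F')}{l(F)}=\frac{\Gamma_m(s+\Gamma_mt)}{\Gamma_ms+t}\longrightarrow\Gamma_m^2\quad\text{as }s\downarrow0.\qquad∎$$

**Theorem 3.** By Theorem 1, the scan maps data from any model in $\mathcal A(\delta)$ to data from a binomial model with the same $F$. Conversely, from binomial data we can generate the data of the embedded model by placing $Y$ copies of $X$ in uniformly chosen positions and censoring the other members at zero. Neither map depends on the unknown model. Composing a procedure with the appropriate map proves the theorem. ∎

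## A.4 Upper bounds in Theorem 4

Estimate $E(L)$ and $E(T)$ by weighted averages, project the estimates onto $[0,\bar L]$ and $[t/4,t]$, and take their ratio. The ratio is Lipschitz on this rectangle. By (1) and Jensen's inequality over orderings, the root mean squared error is at most a constant times
$$
E|Q_b(V)|+M^{-1/2}\{E(1-b_Y)^2\}^{1/2}.\tag{6}
$$
For $\delta\ge1/4$, the Chebyshev weights have $|Q_b(V)|\le2\rho^m$ and $|b_k|\le1$. This proves the upper bound in (a).

For (b) and (c), let $n$ be the largest even integer not exceeding $\min(m,\log M)/32$. If $n\ge2$, put $a=16n/m$ and $x=v/a$. Then
$$
n\asymp\min(m,\log M),\qquad a\le\tfrac12,\qquad e^{2n}\le M^{1/16},\qquad(1-v)^{m-n}\le e^{-15nx}.\tag{7}
$$

**Part (b).** If $n=0$, then $\kappa<64$ and the claim is trivial. If $n\ge2$ and $\delta>a/2$, the Kaplan–Meier weights give $|Q_b(V)|\le e^{-m\delta}\le e^{-\sqrt{nm\delta}}$.

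Otherwise take $p=\delta$, $q(v)=\mathsf T_n\{\xi(v)\}/\mathsf T_n\{\xi(0)\}$ and $Q_b(v)=q(v)(1-v)^{m-n}$. We use $|\mathsf T_n(z)|\le(2|z|)^n$ for $|z|\ge1$. For $v\ge a$ we have $|\xi(v)|\le4x$ and $(8x)^ne^{-15nx}\le1$. Thus, on all of $[\delta,1]$,
$$|Q_b|\le1/\mathsf T_n\{\xi(0)\}\le2e^{-\sqrt{nm\delta}/2}.$$
Since $\xi(-n/m)\le13/4$, Lemma 2 gives $|b_k|\le(13/2)^n\le e^{2n}$. In both cases (6) is at most a constant times $e^{-\sqrt{nm\delta}/2}+M^{-7/16}$, which proves the claim.

**Part (c).** By Theorem 1(c), $V\ge\epsilon S_B(T^*)$, where $S_B(u)=F_B(T\ge u)$. The variable $S_B(T^*)$ is stochastically at least as large as a uniform variable on $[0,1]$. Hence every nonincreasing $g\ge0$ satisfies
$$
E\,g(V)\le\epsilon^{-1}\int_0^1g(v)\,dv.\tag{8}
$$
If $n=0$, the Kaplan–Meier weights suffice, because $E(1-V)^m\le1/(\epsilon m)$ and $\min(m,\log M)<64$.

Otherwise put $d=n/2+1$ and use the Jackson polynomial of degree $n$,
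$$
\mathsf K(x)=4^nd^{-4}\prod_{j=1}^{d-1}\{\sin^2(j\pi/d)-x\}^2,\qquad\mathsf K(\sin^2\varphi)=\Big(\frac{\sin d\varphi}{d\sin\varphi}\Big)^4.
$$
It satisfies $\mathsf K(0)=1$ and $0\le\mathsf K(x)\le\min(1,d^{-4}x^{-2})$ on $(0,1]$. For $x\ge1$ it is at most $d^{-4}(4x)^n$. Take $Q_b(v)=\mathsf K(v/a)(1-v)^{m-n}$. By (7), $|Q_b(v)|\le\min(1,d^{-4}x^{-2})$ for all $v\in(0,1]$. Then (8) gives
$$E|Q_b(V)|\le\frac{2a}{\epsilon d^2}\le\frac{128}{\epsilon mn}.$$

Lemma 2 gives $|b_k|\le\mathsf K(-1/16)\le e^{2n}$, with $b_k=0$ for $k>n$. Applying (8) to the binomial distribution function gives $P(Y\le n)\le(n+1)/\{\epsilon(m+1)\}$. Therefore
$$E(1-b_Y)^2\le2+2M^{1/8}\min\Big\{1,\frac{n+1}{\epsilon m}\Big\}.$$
If $m\ge M^{1/4}$, this is bounded. If $m<M^{1/4}$, the second term of (6) is $O(M^{-7/16})$, which is $O\{1/(m\log M)\}$. ∎

## A.5 Lower bounds in Theorem 4

We use moment matching, as in Wu and Yang (2019), and Le Cam's two-point bound. If two targets differ by $d$ and the sample distributions are within total variation distance $1/2$, then $\mathcal R\ge d/4$.

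First consider clusters without death or censoring in which all members have the same number $s\in\{0,1\}$ of type 1 events. Taking $P(s=1)=1/2\pm1/(8\sqrt M)$ and applying Pinsker's inequality gives $\mathcal R\gtrsim M^{-1/2}$ in every class.

**A pair of models.** Let $B=(s,v)$ with $s\in\{0,1\}$ and $v\in[p,a]$. Let $c(v)$ be either $1-v$ or a constant $c_0\in(0,1-a]$. A member dies at $t/4$ with probability $1-c(v)-v$. Otherwise the member survives past $t$ and has $s$ events of type 1, at time $3t/4$. Independently, $C=\infty$ with probability $v/\{c(v)+v\}$, and otherwise $C$ is uniform on $(t/4,t/2)$. Members are thus dead, censored or fully followed survivors with probabilities $1-c(v)-v$, $c(v)$ and $v$.

Take $\sigma$ from Lemma 1 and draw $v$ from $|\sigma|/\|\sigma\|$. In the first model set $s=1$ exactly when $\sigma\{v\}>0$. In the second set $s=1$ exactly when $\sigma\{v\}<0$. The distribution of $T$ is the same in both, so the loss rates differ by at least
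$$
\frac{w_1}{t\|\sigma\|}\int\{c(v)+v\}\,d\sigma=\frac{w_1c(0)}{t\|\sigma\|}.\tag{9}
$$

Outcomes with no fully followed survivor have the same probability in both models. Let $\pi_{jk}(v)$ be the multinomial probability of $j$ censored members and $k$ fully followed survivors. The total variation distance for one cluster is
$$\frac1{\|\sigma\|}\sum_{j\ge0,\ k\ge1}\Big|\int\pi_{jk}\,d\sigma\Big|.$$
These polynomials have no constant term, and $\sigma$ annihilates the powers $v,\ldots,v^n$. Replace the coefficients of the three cell probabilities by their absolute values. Their sum becomes $1+2v$, so the absolute coefficients of $v^r$, summed over $j$ and $k$, total at most $2^r\binom mr$. The distance is therefore at most $\sum_{r>n}\binom mr(2a)^r$.

It follows that (9) is a lower bound for $4\mathcal R$ in each of two cases.

1. If $n=m$, the distance is zero.
2. If $n=n_1:=\lceil\log(2M)\rceil<m$ and $a=n_1/(16m)$, the distance is at most $\sum_{r>n_1}(e/8)^r\le e^{-n_1}\le1/(2M)$.

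Note that $n_1\asymp\log M$.

**Parts (a) and (b).** Take $c(v)=1-v$ and $p=\delta$, so that $y_B(t)\ge\delta$. Case 1 with $a=1$ gives $\mathcal R\gtrsim e_m\ge\rho^m$, which completes (a).

For $\delta\le1/4$, the inequality $\operatorname{artanh}z\le2z$ on $[0,1/2]$ gives $\mathcal R\gtrsim e^{-4m\sqrt\delta}$. It remains to prove $\mathcal R\gtrsim e^{-C\sqrt{m\delta\log M}}$. This follows from the preceding bound if $n_1\ge m$, and from $\mathcal R\gtrsim M^{-1/2}$ if $m\delta>n_1/64$. Otherwise case 2 applies with $\delta\le a/4$, and $1/\|\sigma\|\ge e^{-16\sqrt{n_1m\delta}}$.

**Part (c).** For $a\le1/2$, take $p=a/(4n^2)$ and $c_0=(1-\epsilon)p$. Then $G_B(t)\ge1/(2-\epsilon)\ge\epsilon$ and $\|\sigma\|\le\cosh2$. Thus (9) is at least a constant times $a/n^2$. Case 1 with $a=1/2$ gives $\mathcal R\gtrsim m^{-2}$. Case 2 gives $\mathcal R\gtrsim1/(mn_1)$ when $n_1<m$. When $n_1\ge m$, that bound follows from the first. ∎

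## A.6 Asymptotic normality of the regression estimator (Theorem 5)

Conditions (i)–(iii) at horizon $t$ imply the same conditions at every $t_h$, because $G_B$ and $y_B$ are nonincreasing. The weights are nonnegative and sum to at most two for each cluster and horizon. Hence $\phi_i$ and its first two derivatives are bounded near $\beta^0$, uniformly in $M$ and $m$. By (1),
$$E\phi_i(\beta^0)=o(M^{-1/2}),\qquad-E\dot\phi_i(\beta^0)\to\Omega.$$

Put $W_M=M^{-1/2}\sum_i\phi_i(\beta^0)$. The Lindeberg theorem gives $W_M\Rightarrow N(0,\Sigma)$. Taylor's formula and Chebyshev's inequality give, uniformly for $x$ in bounded sets,
$$M^{-1/2}\sum_i\phi_i(\beta^0+M^{-1/2}x)=W_M-\Omega x+o_p(1).$$

Because the weights are nonnegative, $\sum_i\phi_i$ is the gradient of a concave function. On a sufficiently large sphere in $x$, this gradient points strictly inward with limiting probability arbitrarily close to one. The function then has a maximizer inside the sphere. With probability tending to one its Hessian is negative definite there, so this maximizer is the unique solution of (4). The expansion yields
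$$\sqrt M(\hat\beta-\beta^0)=\Omega^{-1}W_M+o_p(1).$$
Consistency of the two matrix estimators follows from the same uniform bounds and Chebyshev's inequality. ∎

## A.7 Proof under cluster-stratified Cox censoring (Theorem 6)

Condition on $B$ and on $X_1$, with $T_1=s$ and $Z_1=z$. Member 1 is uncensored with probability $G=\exp\{-r(z)\Lambda_B(s)\}$. We estimate $1/G$ from the other $m-1$ members.

**Splitting the censoring hazard.** For $j\ne1$, represent $C_j$ as $C_j'\wedge C_j''$, where the two times are independent given $X_j$, with cumulative hazards
$$\frac{r(z)}R\,\Lambda_B\qquad\text{and}\qquad\Big\{r(Z_j)-\frac{r(z)}R\Big\}\Lambda_B.$$
Put $T_j'=T_j\wedge C_j''\wedge s$. The distribution of $C_j'$ does not involve $X_j$, so $C_j'$ is independent of $T_j'$.

The censored version of $(T_j',C_j')$ can be generated from the data without knowing $\Lambda_B$. Its observed time is $U_j\wedge s$. It counts as censored exactly when member $j$ was censored before $s$ and an independent coin, with success probability $r(z)/\{R\,r(Z_j)\}$, succeeds.

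Apply Theorem 1 to these pairs at horizon $s$. Since $y_B(s)\ge\delta$, it gives $V\in[\delta,1]$ with $E(1/V)=G^{-1/R}$. It also shows that $E(V^k)$ is estimated without bias by the product of the labels from a scan of $k$ members.

Let $V_1,\ldots,V_R$ be independent copies of $V$. Using disjoint blocks of members for the factors of each monomial, we can estimate without bias the mean of any polynomial in $V_1,\ldots,V_R$ of total degree at most $m-1$.

**Returning to one variable.** Let $(\pi_1,\ldots,\pi_R)$ be independent of these copies and uniform on the simplex, and put $\bar V=\sum_k\pi_kV_k\in[\delta,1]$. We use the classical identity
$$E\Big(\sum_k\pi_kv_k\Big)^{-R}=\prod_kv_k^{-1},$$
which follows by evaluating $\int_{[0,\infty)^R}e^{-\sum_kv_kx_k}\,dx$ in radial and simplex coordinates. It gives $E(\bar V^{-R})=1/G$.

For any polynomial $p_0$ of degree at most $m-1$, the preceding step supplies an unbiased estimator $W_1$ of $E\,p_0(\bar V)$. We average it over the coins. Then
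$$
|G\,E(W_1)-1|=G\,\big|E[\bar V^{-R}\{\bar V^Rp_0(\bar V)-1\}]\big|\le\sup_{v\in[\delta,1]}|v^Rp_0(v)-1|.\tag{10}
$$

**Choosing the polynomial.** Let $q$ be the polynomial (2), and let $g$ be the Taylor polynomial of $1/q$ at zero of degree $R-1$. Then $1-qg=v^Rp_0$ for a polynomial $p_0$ of degree at most $m-1$. The coefficient of $v^k$ in $1/q=\prod_i(1-v/v_i)^{-1}$ lies between zero and $(\sum_i1/v_i)^k$. By (5), $|qg|\le\bar e_m$ on $[\delta,1]$.

Define $W_j$ in the same way for each member and put $\omega_j=\Delta_jW_j/m$. This is observable, because $(T_j,Z_j)$ is known when $\Delta_j=1$. Given $(B,X_j)$, the variables $\Delta_j$ and $W_j$ are independent. Inequality (10) therefore gives the stated bias bound. The likelihood ratio bound follows as in Appendix A.3.

Finally, take a constant covariate and the two models of Appendix A.5 with $c(v)=1-v$ and $(p,a,n)=(\delta,1,m)$. They satisfy (vi) and have the same observed distribution. Their probabilities of a recurrent event differ by $e_m\ge\rho^m$, so the exponential rate cannot be improved. ∎
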